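# Federated EXP3 at All Base Stations: Size-Independent Convergence and Order-Optimal Frequency Reuse under Reciprocal Interference

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the federated bandit algorithm F-EXP3, a base station averages the EXP3 weights of its sensing devices. Its authors left open how it converges when every base station runs it. We answer this question for reciprocal or nearly reciprocal interference, at least two devices per station, and rewards in [0,1] normalized to have mean at least 9/10. With $K$ channels and a suitably small exploration rate, the expected Nash gap and a measure of instability, averaged over stations and rounds, fall below $\varepsilon$ within $\mathrm{poly}(K/\varepsilon)$ rounds, whatever the number of stations. In large, evenly spread planar networks with identical channels and path-loss exponent $\beta>2$, the expected interference per station is $O(K^{-\beta/2})$ at every round after $\mathrm{poly}(K)$ rounds. This is within a constant factor of the best centralized assignment, whereas regret or Nash guarantees alone ensure only order $1/K$. Federation is essential to the bound on the Nash gap: with one device per station, some networks need exponentially many rounds for every fixed exploration rate.**

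***Index Terms*—Federated Learning, Non-Stochastic Multi-Armed Bandit, Cognitive Radio, Frequency Reuse, Learning in Games.**

## I. Introduction

A base station (BS) cannot measure interference over its whole cell, so it relies on its devices. Khawam et al. [1] proposed F-EXP3 for this task: each device performs one step of EXP3 [2], and the BS averages the resulting weights. They study one learning BS among neighbors that transmit at random, and leave as future work the convergence rate when all BSs learn.

Regret bounds for federated bandits [1], [3]–[5] do not settle this question. When the $K$ channels are identical, uniformly random transmission has zero regret and is an exact Nash equilibrium. Its interference is of order $1/K$, while a planned reuse pattern in the plane achieves order $K^{-\beta/2}$. F-EXP3 starts at this poor equilibrium. The issue is whether a large network leaves it, avoids others like it, and does so quickly.

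The closest earlier work is by Kleinberg, Piliouras and Tardos [6]. They showed that multiplicative weights selects *weakly stable* equilibria in congestion games, and that these are pure in almost all such games. Tekin and Liu [7] carried this over to EXP3 channel selection in the limit of small steps. Avoidance of unstable points is also known asymptotically for multiplicative weights [8] and stochastic approximation [9], [10]. These results give no polynomial convergence time. Polynomial bandit rates are known for other algorithms [11]–[13]. They control the worst player's Nash gap, grow with the number of players, and allow poor mixed equilibria. For multiplicative weights itself, Anagnostides et al. [14] proved that reaching an approximate equilibrium of a potential game can take exponential time. Fast decentralized coloring is possible with purpose-built rules [15].

In this paper, we analyze the F-EXP3 update without modification. We assume nearly reciprocal interference, bounded rewards of mean at least $9/10$, and a small exploration rate. Our results are as follows.

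1. With at least two devices, averaging the weights makes the algorithm forget old observations, which yields a regret bound on every time interval (Theorem 3.1).
2. With at least two devices per BS, play is close to weakly stable equilibrium, on average over stations and rounds, within a polynomial time that does not depend on the network size (Theorem 3.2). No genericity assumption is needed. This is our main theorem.
3. With one device per BS, a small Nash gap can require exponential time (Theorem 3.3).
4. Under the conditions of item 2, F-EXP3 attains order-optimal frequency reuse in large regular planar networks with identical channels (Theorem 4.1). It also nearly eliminates collisions on conflict graphs of degree less than $K$ (Corollary 4.2).

To our knowledge, Theorem 3.2 is the first polynomial, size-independent rate for the equilibrium selection effect of [6]. Its exponents are large and have not been optimized.

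Section II gives the model. Section III presents the algorithm and its convergence guarantees, and Section IV applies them to channel allocation. Section V concludes. All proofs are in the Appendix.

## II. Network Model and Problem Formulation

There are $J$ BSs, each with $M$ devices, and $K\ge2$ channels. Rounds are numbered from $0$, and $\mathcal F_t$ is the history before round $t$.

In round $t$, BS $i$ holds a distribution $p_i(t)$ on channels. It transmits on a channel drawn from $p_i(t)$, with indicator vector $x_i(t)$. Each of its devices senses a channel drawn from $p_i(t)$. Given $\mathcal F_t$, all these draws are independent, and the sensing draws are jointly independent of the transmissions and rewards.

Device $m$ of BS $i$ would receive reward $r^m_{ik}(t)$ on channel $k$, and observes it only for the channel it senses. Rewards may be arbitrarily correlated, subject to

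$$\frac1M\sum_{m=1}^M\mathbb E\big[r^m_{ik}(t)\mid\mathcal F_t,x(t)\big]=1-h_{ik}-\sum_j a_{ij}x_{jk}(t).\tag{1}$$

Here $a_{ij}\ge0$ is the mean normalized power that the devices of BS $i$ receive from BS $j$, with $a_{ii}=0$. The term $h_{ik}\ge0$ accounts for noise and primary users. These coefficients are unknown to the learners and may be drawn at random before round $0$. The channels are *identical* if $h_{ik}$ does not depend on $k$.

Let $\gamma$ be the exploration rate. We use two assumptions.

**(A1) Normalization.** Rewards lie in $[0,1]$, and $h_{ik}+\sum_ja_{ij}\le1/10$ for all $i,k$.

**(A2) Near reciprocity.** There is a deterministic symmetric matrix $(b_{ij})$ with nonnegative entries, zero diagonal and row sums at most $1$, such that $\delta_i:=\sum_j|a_{ij}-b_{ij}|$ satisfies $\frac1J\sum_i\mathbb E\,\delta_i^2\le\gamma^2$.

The reward in [1] is one minus the normalized received power, so it has the form (1). If fading is bounded, (A1) holds for a large enough normalizing constant. Section IV gives device placements that satisfy (A2).

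For a mixed or pure profile $p$, the loss vector of BS $i$ is $L_i(p)=h_i+\sum_ja_{ij}p_j$. The Nash gap and the interference per station are

$$G_i(p)=\langle p_i,L_i(p)\rangle-\min_kL_{ik}(p),\qquad G(p)=\frac1J\sum_iG_i(p),\qquad I(p)=\frac1J\sum_{i,j}a_{ij}\langle p_i,p_j\rangle .$$

For a distribution $q$, let $\Gamma(q)=\mathrm{diag}(q)-qq^{\top}$. We measure instability by

$$\Omega(p)=\frac1J\sum_{i,j}b_{ij}^2\,\mathrm{tr}\big(\Gamma(p_i)\Gamma(p_j)\big).$$

A term of this sum is positive exactly when $b_{ij}>0$, both BSs randomize, and their supports share a channel. When $a=b$, the profiles with $G=\Omega=0$ are the weakly stable equilibria in the sense of [6].

We write $f\lesssim g$ when $f\le Cg$ for a constant $C$, which is absolute unless stated otherwise.

## III. Running F-EXP3 at All Base Stations

### A. The Algorithm

Algorithm 1 is the update of [1], executed simultaneously by all BSs. The BSs exchange no messages with one another.

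**Algorithm 1** F-EXP3 at one BS (station index omitted)

1. **Input:** $\gamma\in(0,1]$. Set $\eta=\gamma/K$ and $\omega_k(0)=1$ for all $k$.
2. In round $t$, set $q_k(t)=\omega_k(t)/\sum_l\omega_l(t)$ and $p_k(t)=(1-\gamma)q_k(t)+\eta$.
3. The BS transmits on a channel drawn from $p(t)$.
4. Device $m$ senses $k^m\sim p(t)$ and sets $\hat r^m_k=\mathbb 1\{k=k^m\}\,r^m_k(t)/p_k(t)$.
5. The BS averages the devices' weights: $\omega_k(t+1)=\frac1M\sum_m\omega_k(t)\exp(\eta\hat r_k^m)$.

### B. Averaging the Weights Causes Forgetting

An arithmetic mean is at least the geometric mean, and the difference matters most for a channel that is rarely sensed. Line 5 therefore pushes neglected channels back up.

*Theorem 3.1:* Consider one BS with $M\ge2$ and $\gamma\le1/100$. Let its rewards in $[0,1]$ be chosen adaptively, but independently of the current sensing draws given $\mathcal F_t$. Suppose that $\bar r_k(t):=\frac1M\sum_m\mathbb E[r_k^m(t)\mid\mathcal F_t]\ge9/10$ for all $k,t$. Then, for all $t$ and $W$ and every $\mathcal F_t$-measurable channel $k$,

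$$\mathbb E\sum_{s=t}^{t+W-1}\big(\bar r_k(s)-\langle p(s),\bar r(s)\rangle\big)\lesssim\frac{\log(1/\eta)}{\eta}+\gamma W.\tag{2}$$

Guarantees of this type are usually obtained by adding weight sharing [2] or a positive bias [16]. Here federation supplies the bias. The comparison channel is common to all devices. This is necessary, because devices with opposite preferences still sample from one distribution.

### C. Convergence Independent of the Network Size

*Theorem 3.2:* Assume (A1), (A2), $M\ge2$ and $\gamma\le1/100$. Fix any $T\ge K\gamma^{-29/15}$ consecutive rounds, and let $t$ be uniform among them, independently of the process. Then

$$\mathbb E\,G(p(t))\lesssim\gamma^{1/5}\log K,\qquad \mathbb E\,\Omega(p(t))\lesssim K\gamma^{1/30}.\tag{3}$$

Neither the bounds nor $T$ depend on $J$ or $M$. Both bounds are at most $\varepsilon$ when $\gamma$ is a small constant times $(\varepsilon/K)^{30}$. The tuning $\gamma=\sqrt{K\log K/((e-1)T)}$ used in [1] meets the condition on $T$ for all large $T$.

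The proof does not wait for the whole network to approach a saddle point, since in a large network some cells may always be moving. It shows that the BSs move slowly on average. It then shows that a large $\Omega$ would amplify the randomness of their own transmissions beyond what slow motion allows.

### D. One Device Is Not Enough

*Theorem 3.3:* There is $c>0$ such that, for every large $n$, some network with $K=2$, $J=n^2+n$ and $a=b$ satisfies (A1) and has the following property. If $M=1$, then for every fixed $\gamma\in(0,1]$,

$$\mathbb E\,G(p(t))\ge c\,n^{-4}\qquad\text{for all }t<1.1^{\,n-1}.$$

The same holds for every $M$ if line 5 uses the geometric mean, that is, if the BS averages reward estimates instead of weights.

On this network, Theorem 3.2 shows that F-EXP3 with two devices and a suitable $\gamma$ has average gap below $cn^{-4}$ over its first $O(n^{40})$ rounds. A second device thus changes the convergence time from exponential to polynomial.

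## IV. Channel Allocation Results

### A. Planar Networks

Place the BSs in the plane, at mutual distances $d_{ij}\ge1$. We call the network *regular*, with parameters $\beta>2$, $\Lambda\ge1$ and $c_1,c_2>0$, if:

- for every $n\le J$, the disc of radius $\Lambda\sqrt n$ around each BS contains at least $n$ BSs;
- for $i\ne j$, both $a_{ij}$ and $b_{ij}$ lie in $[c_1d_{ij}^{-\beta},\,c_2d_{ij}^{-\beta}]$.

Square patches of the usual cellular lattices satisfy the first condition. The second holds in the path-loss model of [1] with equal antenna gains and devices within distance $1/2$ of their BS. Since $\beta>2$, the normalizing constant can be taken independent of $J$, so that the largest possible gains into a cell sum to at most $1/20$.

For (A2), let the devices' offsets from their BS follow a common centrally symmetric law, and let $b_{ij}$ be the expected gain. This matrix is symmetric. If the offsets are redrawn each round, or if all cells use one fixed centrally symmetric pattern, then $a=b$ and two devices suffice. If they are drawn once, independently, then Minkowski's inequality gives $\mathbb E\delta_i^2\le1/M$, so (A2) holds for $M\ge\gamma^{-2}$.

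Let $\Psi(p)=\frac1J\sum_i(1-|p_i|_2^2)$, which vanishes exactly on pure profiles.

*Theorem 4.1:* Consider a regular network with (A1), (A2) and $M\ge2$. Let $0<\varepsilon\le1$ and $\gamma\le(\varepsilon/K)^{30(\beta+1)}$. The following hold with constants depending only on $\beta,\Lambda,c_1,c_2$.

(i) For $t$ as in Theorem 3.2, $\ \mathbb E\,\Psi(p(t))+\mathbb E\,G(x(t))\lesssim\varepsilon+K/J$.

(ii) If the channels are identical, $J\ge2K^{\beta/2}$ and $\varepsilon=K^{-\beta/2}$, then at every round $t\ge K/\gamma^2$,

$$\mathbb E\,I(x(t))\lesssim K^{-\beta/2}\lesssim\min_xI(x),$$

where the minimum is over all channel assignments.

Part (i) says that, when $J\gg K$, the channels actually used form an approximate pure equilibrium. Part (ii) says that F-EXP3 matches a central planner up to a constant factor. Since every BS has a neighbor within distance $\Lambda\sqrt2$, the uniform equilibrium has $I\gtrsim1/K$. F-EXP3 therefore improves on it by a factor of order $K^{\beta/2-1}$.

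### B. Conflict Graphs

*Corollary 4.2:* Take any graph of maximum degree less than $K$. Set $h=0$, and set $a_{ij}=1/(10K)$ on edges and $a_{ij}=0$ elsewhere. If $M\ge2$ and $\gamma\le1/100$, then at every round $t\ge K/\gamma^2$ the expected fraction of BSs that share a channel with a neighbor is $O(K^5\gamma^{1/30})$.

The degree condition is sharp, as the clique on $K+1$ vertices shows.

## V. Conclusion

Under (A1) and (A2), F-EXP3 with at least two devices per station converges on average at a polynomial rate independent of the network size. In large regular planar networks with identical channels, it attains order-optimal reuse. Weight averaging removes the inertia of EXP3, and the randomness of transmissions breaks unstable mixed equilibria. Practical exponents, guarantees for each individual station, unbounded fading and strongly non-reciprocal interference remain open.

## VI. Appendix

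We write $|\cdot|_r$ for vector norms, $\circ$ for the entrywise product, and $\|\cdot\|_*$ for the sum of singular values. The quantity $v^\top\Gamma(q)v$ is the variance of $v$ under $q$. We use the elementary facts

$$0\preceq\Gamma(q)\preceq\mathrm{Id},\quad\Gamma(q)\mathbf 1=0,\quad|\Gamma(q)v|_1\le\sqrt{v^\top\Gamma(q)v}\le|v|_\infty,\quad\|\Gamma(q)-\Gamma(q')\|_*\le3|q-q'|_1.\tag{4}$$

### A. One Step of the Algorithm

Fix a BS and a round, and let $\gamma\le1/100$. Put $\xi_k=\frac1M\sum_m(e^{\eta\hat r_k^m}-1)$ and $Z=\sum_kq_k\xi_k$. The next normalized weights satisfy

$$q_k^+=q_k\frac{1+\xi_k}{1+Z},\qquad q^+-q=\frac{q\circ\xi-Zq}{1+Z}.\tag{5}$$

We have $\eta\hat r^m_k\le1$ and $q_k/p_k\le1/0.99$. Also, $v\le e^v-1\le v+(e-2)v^2$ on $[0,1]$. Hence $0\le Z\le2\eta$ and $|q^+-q|_1\le4\eta$.

Fix the rewards, let $r_k=\frac1M\sum_mr^m_k$, and average over the sensing draws. The same inequalities give

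$$0\le\mathbb E[q_k\xi_k]-\eta q_kr_k\le\eta^2.\tag{6}$$

Dropping the denominator in (5) changes $q^+-q$ by at most $8\eta^2$ in $|\cdot|_1$. Thus

$$\big|\mathbb E[q^+-q]-\eta\Gamma(q)r\big|_1\le2K\eta^2+8\eta^2\le6\eta\gamma.\tag{7}$$

### B. Proof of Theorem 3.1

We first bound a negative moment of $q_k$. Expectations of one-step quantities are conditional on the past. By (5),

$$(q_k^+)^{-1/10}\le q_k^{-1/10}\big[(1+\xi_k)^{-1/10}+Z/10\big],\tag{8}$$

and by (6), $\mathbb EZ\le\eta\langle q,\bar r\rangle+\eta\gamma\le1.01\eta$.

Suppose $q_k\le\eta/100$, so that $\eta\le p_k\le1.01\eta$. Put

$$v_m=\eta r^m_k/p_k\in[0,1],\qquad f(v)=1-\Big(\frac{1+e^v}2\Big)^{-1/10}.$$

By convexity, $(1+\xi_k)^{-1/10}$ is at most the average, over pairs $m\ne m'$, of

$$\Big(\tfrac12e^{\eta\hat r^m_k}+\tfrac12e^{\eta\hat r^{m'}_k}\Big)^{-1/10}.$$

This term never exceeds $1$. It equals $1-f(v_m)$ when $m$ senses $k$ and $m'$ does not. Therefore

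$$\mathbb E(1+\xi_k)^{-1/10}\le1-2p_k(1-p_k)\cdot\frac1M\sum_m\mathbb Ef(v_m).$$

We have $f(1)\ge0.06$ and $f'\le0.074$ on $[0,1]$. The average of the $\mathbb Ev_m$ is at least $0.89$, so the average of the $\mathbb Ef(v_m)$ is at least $0.0518$. Since $\eta\le1/200$, we also have $p_k(1-p_k)\ge0.994\eta$. The right side above is thus at most $1-0.102\eta$, and the bracket in (8) has mean at most $1-\eta/1000$.

If $q_k>\eta/100$, the bracket has mean at most $1+0.101\eta$. In both cases,

$$\mathbb E(q_k^+)^{-1/10}\le(1-\eta/1000)\,q_k^{-1/10}+0.102\,\eta\,(100/\eta)^{1/10}.$$

By induction from $q_k(0)=1/K\ge\eta$, the unconditional moment satisfies $\mathbb E\,q_k(t)^{-1/10}\le102\,(100/\eta)^{1/10}$ for all $t$. Summing over $k$ and applying Jensen's inequality gives

$$\mathbb E\max_k\log\frac1{q_k(t)}\lesssim\log\frac1\eta.\tag{9}$$

Finally, concavity of the logarithm gives $\log(q_k^+/q_k)\ge\frac\eta M\sum_m\hat r^m_k-Z$. The right side has conditional mean at least $\eta(\bar r_k-\langle q,\bar r\rangle-\gamma)$. Summed over the interval, the left side is at most $\log(1/q_k(t))$. Now (2) follows from (9) and $|\langle p-q,\bar r\rangle|\le\gamma$. ∎

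### C. Proof of Theorem 3.2

Put $\sigma=\gamma^{7/15}$, so that $\sqrt\gamma\le\sigma$ and $\eta T\ge\sigma^{-2}$. We include the random round $t$ in the initial information, and let the process continue past the chosen rounds. For random scalars or vectors $Y_i$ indexed by stations, write

$$\|Y\|_r=\Big(\frac1J\sum_i\mathbb E|Y_i|_1^r\Big)^{1/r}.$$

Let $B=(b_{ij})\otimes\mathrm{Id}_K$. It is symmetric, has operator norm at most $1$, and satisfies $\|BY\|_2\le\|Y\|_2$. In each round define

$$\ell=h+Bq,\qquad D_i=\ell_i^\top\Gamma(q_i)\ell_i,\qquad\zeta=x-p.$$

By (1), (4) and (7),

$$\mathbb E[q_i^+-q_i\mid\mathcal F,x]=-\eta\Gamma(q_i)\big(\ell_i+(B\zeta)_i\big)+\eta R_i,\qquad|R_i|_1\le7\gamma+\delta_i.$$

With $\bar R_i=\mathbb E[R_i\mid\mathcal F]$, we can therefore write

$$q_i^+-q_i=-\eta\Gamma(q_i)\ell_i+\eta\bar R_i+\nu_i.\tag{10}$$

Here $\|R\|_2,\|\bar R\|_2\le8\gamma$, and $\nu_i$ is a martingale difference with $|\nu_i|_1\le8\eta$ and

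$$\mathbb E[\nu_i\mid\mathcal F,x]=-\eta\Gamma(q_i)(B\zeta)_i+\eta(R_i-\bar R_i).\tag{11}$$

A superscript $s$ denotes the value at round $t+s$.

**Step 1: The network moves slowly.** The potential $\Phi(q)=\langle h,q\rangle+\frac12\langle q,Bq\rangle$ lies in $[0,J]$ and has gradient $\ell$. Its second-order change in one round is at most $8\eta^2J$. By (10),

$$\mathbb E[\Phi(q^+)-\Phi(q)]\le-\eta\sum_i\mathbb ED_i+O(\eta\gamma J).\tag{12}$$

Summing over the $T$ rounds, shifted by any $s\ge0$, gives

$$\big\|\sqrt{D^s}\big\|_2^2\lesssim\frac1{\eta T}+\gamma\lesssim\sigma^2.\tag{13}$$

Let $\Delta^s=q^s-q^0$. For $\tau\ge1$, put $W=\lceil\tau/\eta\rceil$, and sum (10) over $s\le W$ rounds. By (4) and (13), the drift terms contribute $O(\tau\sigma)$ in $\|\cdot\|_2$. By orthogonality of martingale differences, the noise contributes at most $8\eta\sqrt{Ks}\lesssim\sqrt{\gamma\tau}$. Hence

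$$\|\Delta^s\|_2\lesssim\tau\sigma\qquad(0\le s\le W).\tag{14}$$

**Step 2: The Nash gap.** Apply Theorem 3.1 at BS $i$, with $k$ a minimizer of $L_{ik}(p(t))$. The summand of (2) at round $t+s$ differs from $G_i(p(t))$ by

$$O\Big(|\Delta_i^s|_1+\sum_jb_{ij}|\Delta^s_j|_1+\delta_i\Big).$$

Divide by $W$, average over $i$, and use (14). This gives $\mathbb EG(p(t))\lesssim\log(1/\eta)/\tau+\tau\sigma$. For $\tau=\sigma^{-1/2}$, the bound is $O(\gamma^{7/30}\log(K/\gamma))$, which proves the first part of (3).

**Step 3: Linearization.** For the rest of the proof, set

$$\lambda=\gamma^{1/30},\qquad\tau=\frac2\lambda\log\frac1\gamma,\qquad W=\lceil\tau/\eta\rceil .$$

Let $\Gamma^s$ be block diagonal with blocks $\Gamma(q_i^s)$. Define

$$S=(\Gamma^0)^{1/2},\qquad H=SBS,\qquad y^s=S\ell^s.$$

The matrices $S$ and $H$ are $\mathcal F_t$-measurable and symmetric, with operator norm at most $1$. Since $y^s=y^0+SB\Delta^s$ and $|y_i^0|_2^2=D_i^0$, the bounds (13) and (14) give

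$$\mathbb E|y^s|_2^2\lesssim J\tau^2\sigma^2\qquad(s\le W).\tag{15}$$

By (10),

$$y^{s+1}=(\mathrm{Id}-\eta H)y^s+SB(\nu^s+\eta\rho^s),\qquad\rho^s:=\bar R^s-(\Gamma^s-\Gamma^0)\ell^s.\tag{16}$$

To bound $\rho^s$, fix $i$ and put $d=\Delta_i^s$ and $g=\ell_i^s-\langle q_i^s,\ell_i^s\rangle\mathbf 1$. Direct calculation gives

$$\big(\Gamma(q_i^s)-\Gamma(q_i^0)\big)\ell_i^s=d\circ g-\langle d,g\rangle\,q_i^0.$$

By Cauchy–Schwarz and $|d_k|\le q^s_{ik}+q^0_{ik}$, its $|\cdot|_1$ norm is at most

$$2\sum_k|d_kg_k|\le2|d|_1^{1/2}\Big(\sum_k(q^s_{ik}+q^0_{ik})g_k^2\Big)^{1/2}=2|d|_1^{1/2}\Big(D_i^s+|y_i^s|_2^2+\langle d,g\rangle^2\Big)^{1/2}.$$

Since $|g|_\infty\le2$, the last factor has $\|\cdot\|_2$ norm $O(\tau\sigma)$ by (13)–(15). The factor $|d|_1^{1/2}$ has $\|\cdot\|_4$ norm $O(\sqrt{\tau\sigma})$. Hölder's inequality yields

$$\|\rho^s\|_{4/3}\lesssim(\tau\sigma)^{3/2}.\tag{17}$$

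**Step 4: Testing against the transmission noise.** Let $P$ project onto the eigenspaces of $H$ with eigenvalues $\mu\le-\lambda$. Let $X=\sum_{\mu\le-\lambda}|\mu|^3$, with multiplicity. Define

$$U_s=(\mathrm{Id}-\eta H)^{-s}P,\qquad Q_s=BSU_{s+1}SB.$$

These matrices are symmetric and $\mathcal F_t$-measurable, with operator norm at most $1$. The norm of $U_W$ is at most $(1+\eta\lambda)^{-W}\le e^{-\lambda\tau/2}=\gamma$.

We solve the unstable part of (16) backwards in time, a device from the asymptotic theory of stochastic approximation [10]:

$$\sum_{s<W}U_{s+1}SB(\nu^s+\eta\rho^s)=U_Wy^W-U_0y^0.$$

Put $W_0=\lfloor1/\eta\rfloor\le W$ and $N=\eta\sum_{s<W_0}\zeta^s$. Take the inner product of the last identity with $SBN$. Since $\mathbb E[N\mid\mathcal F_t]=0$, the term in $y^0$ has mean zero, and

$$\sum_{s<W}\mathbb E\langle N,Q_s\nu^s\rangle=\mathbb E\langle SBN,U_Wy^W\rangle-\eta\sum_{s<W}\mathbb E\langle Q_sN,\rho^s\rangle.\tag{18}$$

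*The left side of (18).* Martingale differences from different rounds are orthogonal, so the left side equals $\eta\sum_{s<W_0}\mathbb E\langle\zeta^s,Q_s\nu^s\rangle$. Given $\mathcal F_{t+s}$, the covariance of $\zeta^s$ is the block diagonal matrix $\tilde\Gamma^s$ with blocks $\Gamma(p_i^s)$. By (11),

$$\mathbb E\langle\zeta^s,Q_s\nu^s\rangle=-\eta\,\mathbb E\,\mathrm{tr}\big(Q_s\Gamma^sB\tilde\Gamma^s\big)+O(\eta\gamma J).$$

Replacing both $\Gamma^s$ and $\tilde\Gamma^s$ by $\Gamma^0=S^2$ changes the trace by at most $\|\Gamma^s-\Gamma^0\|_*+\|\tilde\Gamma^s-\Gamma^0\|_*$. For $s<W_0$, this has mean $O(\sigma J)$, by (4) and the case $\tau=1$ of (14). After the replacement,

$$-\mathrm{tr}(Q_sS^2BS^2)=-\mathrm{tr}(U_{s+1}H^3)=\sum_{\mu\le-\lambda}\frac{|\mu|^3}{(1+\eta|\mu|)^{s+1}}\ge\frac Xe.$$

The left side of (18) is therefore at least

$$\eta^2W_0\big(\mathbb EX/e-O(\sigma J)\big),\qquad\text{where }\eta^2W_0\ge\eta/2.\tag{19}$$

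*The right side of (18).* We have $\mathbb E|N|_2^2\le\eta J$. By (15), the first term is $O(J\sqrt\eta\,\gamma\tau\sigma)$.

For the second term, condition on $\mathcal F_t$. Each coordinate of $Q_sN$ has the form

$$\eta\sum_{s'<W_0}\sum_j\langle v_j,\zeta_j^{s'}\rangle,\qquad\sum_j|v_j|_2^2\le1.$$

Ordered by round and then by station, the summands are martingale differences bounded by $\sqrt2\,\eta|v_j|_2$. The squares of these bounds sum to at most $2\eta$. By Azuma's inequality, the coordinate has fourth moment $O(\eta^2)$. Hence $\mathbb E|(Q_sN)_i|_\infty^4\lesssim K\eta^2$ for every $i$, independently of $J$. Hölder's inequality and (17) give

$$|\mathbb E\langle Q_sN,\rho^s\rangle|\lesssim JK^{1/4}\sqrt\eta\,(\tau\sigma)^{3/2}.$$

As $\eta W\le2\tau$, the whole right side of (18) is $O(JK^{1/4}\sqrt\eta\,\tau^{5/2}\sigma^{3/2})$. Comparison with (19) gives

$$\frac{\mathbb EX}J\lesssim\sigma+\frac{K^{1/4}\tau^{5/2}\sigma^{3/2}}{\sqrt\eta}\lesssim K\tau^{5/2}\gamma^{1/5}.\tag{20}$$

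**Step 5: The trace vanishes.** As in [6], we use $\mathrm{tr}\,H=0$, which holds because $b_{ii}=0$. The $KJ$ eigenvalues of $H$ lie in $[-1,1]$, so

$$J\,\Omega(q(t))=\mathrm{tr}\,H^2\le\sum_\mu|\mu|=2\sum_{\mu<0}|\mu|\le2\lambda KJ+\frac{2X}{\lambda^2}.$$

By (20),

$$\mathbb E\,\Omega(q(t))\lesssim K\gamma^{1/30}+K\gamma^{1/20}\log^{5/2}(1/\gamma)\lesssim K\gamma^{1/30}.$$

By (4), replacing $q(t)$ with $p(t)$ changes $\Omega$ by $O(\gamma)$. ∎

### D. Proof of Theorem 3.3

The construction uses the inertia of cumulative scores, which also drives the lower bounds in [14].

**The network.** Take a path of BSs $1,\dots,n$ and attach $n$ leaves to each. Let $w=1/200$. Path edges have weight $w$, and leaf edges have weight $4w/n$. Call channel 1 *new* on one side of this bipartite graph, and channel 2 *new* on the other side. At each BS, the remaining channel is *old*.

Each leaf has $h=8w/n$ on its old channel. Each path BS has $h=3.5w$ on its new channel, except that BS 1 has $2.5w$ and BS $n$ has $4.5w$. All other values of $h$ are zero. Rewards equal the right side of (1), and (A1) holds.

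Put $u_i=2p_{i,\rm new}-1$ and $\alpha_i=L_{i,\rm old}-L_{i,\rm new}$. Every leaf has $\alpha\in[4w/n,12w/n]$. On the path,

$$\alpha_i=w\,(-3.5+u_{i-1}+u_{i+1}+4\bar u_i),\tag{21}$$

where $\bar u_i$ is the mean of $u$ over the leaves of $i$, and $u_0:=1$, $u_{n+1}:=-1$. Whenever $\alpha_i\ge0$, we have $G_i=\alpha_i(1-u_i)/2$.

**Profiles with a small gap.** Suppose $JG(p)\le w/64$. The leaves of $i$ have total gap at least $2w(1-\bar u_i)$, so $\bar u_i\ge127/128$. If $u_{i-1}\ge7/8$, then (21) gives $\alpha_i\ge w/4$, and hence $u_i\ge7/8$. By induction,

$$JG(p)\le w/64\quad\Longrightarrow\quad\bar u_1\ge127/128\ \text{ and }\ u_n\ge7/8.\tag{22}$$

**The dynamics.** If $\eta\ge1/(1280n^3)$, exploration alone gives every leaf a gap of at least $4w\eta/n$, and the theorem follows. Assume from now on that $\eta<1/(1280n^3)$.

Let $\theta_i=\log(\omega_{i,\rm new}/\omega_{i,\rm old})$, so that $u_i=(1-\gamma)\tanh(\theta_i/2)$. Then

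$$\theta_i(t)=\eta\sum_{s<t}\alpha_i(s)+\chi_i(t),$$

where $\chi_i$ is a martingale. Its increments are at most $2$ in absolute value, with conditional variance at most $\eta^2(1/p_{i1}+1/p_{i2})\le2\eta$. By Jensen's inequality, these properties also hold for the geometric mean with any $M$.

Put $t_0=\lfloor n/\eta\rfloor$. Up to round $t_0$, the accumulated drift of a leaf is at most $12w<1/8$. While $|\theta|\le1/4$, its conditional variance is at most $5\eta^2$. By Kolmogorov's inequality for the stopped martingale, a leaf exits $[-1/4,1/4]$ by round $t_0$ with probability at most $320\eta n$. Thus, with probability at least $3/4$, all $\bar u_i\le1/8$ up to round $t_0$. In that case, (21) gives $\alpha_i\le-w$ on the path up to round $t_0$.

For $\kappa=w/8$, the process $\exp(\kappa\chi_i(t)-2\kappa^2\eta t)$ is a supermartingale. By the maximal inequality, all path BSs satisfy

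$$\chi_i(t)\le w\eta(t+t_0)/4\le w\eta t/2\qquad\text{for all }t\ge t_0,$$

except with probability at most $n\exp(-w^2(n-1)/32)$, which is below $1/4$ for large $n$. We work on the intersection of these two events, which has probability at least $1/2$.

For $1\le i\le n$, let $t_i$ be the first round $t\ge t_0$ with $\theta_i(t)>-3$, and put $t_{n+1}=\infty$. For $t_0\le t<t_i$ we have $u_i\le-3/4$.

Fix $2\le i\le n$ and put $s=\min(t_{i-1},t_{i+1})$. By (21), $\alpha_i\le-w$ before round $s$, and $\alpha_i\le2.5w$ always. Hence $\theta_i(t)\le-w\eta t/2$ for $t_0\le t\le s$. For $s\le t\le1.1s$,

$$\theta_i(t)\le w\eta s\,(-1+0.25+0.55)=-0.2\,w\eta s.$$

Both bounds are below $-3$ for large $n$. Therefore $t_i\ge1.1\min(t_{i-1},t_{i+1})$.

If $t_n$ is finite, downward induction from $i=n$ gives $t_i\ge1.1\,t_{i-1}$ for all $i\ge2$. In all cases, $t_n\ge1.1^{n-1}$. At each earlier round, either $\bar u_1\le1/8$ or $u_n<0$. By (22), $\mathbb EG(p(t))\ge w/(128J)$ for all $t<1.1^{n-1}$. ∎

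### E. Proof of Theorem 4.1

In this subsection, constants may depend on $\beta,\Lambda,c_1,c_2$. By disc packing, a disc of radius $r\ge1$ contains at most $(2r+1)^2\le9r^2$ BSs.

**Part (i).** Put $\Gamma_j=\Gamma(p_j)$ and $\psi_j=\mathrm{tr}\,\Gamma_j=1-|p_j|_2^2$. For $n\le J$, let $V_i$ be the set of BSs within distance $\Lambda\sqrt n$ of BS $i$. Each BS belongs to between $n$ and $9\Lambda^2n$ of these sets.

Let $E_i$ be the sum of $\mathrm{tr}(\Gamma_j\Gamma_{j'})$ over ordered pairs $j\ne j'$ in $V_i$. Apply $(\mathrm{tr}A)^2\le K\,\mathrm{tr}A^2$ to $A=\sum_{j\in V_i}\Gamma_j$, and use $\mathrm{tr}\,\Gamma_j^2\le\psi_j$. This gives

$$\Big(\sum_{j\in V_i}\psi_j\Big)^2\le K\sum_{j\in V_i}\psi_j+KE_i,\qquad\text{so}\qquad\sum_{j\in V_i}\psi_j\le K+\sqrt{KE_i}.$$

Distinct BSs in $V_i$ have $b_{jj'}^2\gtrsim n^{-\beta}$, so $\frac1J\sum_iE_i\lesssim n^{\beta+1}\Omega(p)$. Averaging over $i$, we get

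$$\Psi(p)\lesssim K/n+\sqrt{Kn^{\beta-1}\Omega(p)}.$$

Choose $n=\min(J,\lceil K/\varepsilon\rceil)$. Theorem 3.2 gives $\mathbb E\Omega(p(t))\lesssim K(\varepsilon/K)^{\beta+1}$, and hence $\mathbb E\Psi(p(t))\lesssim\varepsilon+K/J$.

Next, $G_i(x)$ and $G_i(p)$ differ by $O(|x_i-p_i|_1+\sum_jb_{ij}|x_j-p_j|_1+\delta_i)$. The conditional mean of $|x_i-p_i|_1$ is $2\psi_i$. Since $\mathbb EG(p(t))\lesssim\varepsilon$, part (i) follows.

**Part (ii), upper bound.** The $n$-th nearest neighbor of BS $i$ is at distance at least $\sqrt n/3$. The BSs beyond its $\lfloor K/2\rfloor$ nearest neighbors therefore have total weight $O(K^{1-\beta/2})$ in row $i$ of $b$.

Discard the most likely channel of each of those nearest neighbors. At least $K/2$ channels remain, and such a neighbor $j$ puts mass at most $1-\max_kp_{jk}\le\psi_j$ on them. Averaging over the remaining channels,

$$\min_k\sum_jb_{ij}p_{jk}\lesssim\frac1K\sum_jb_{ij}\psi_j+K^{-\beta/2}.$$

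With identical channels, it follows that

$$I(p)\lesssim G(p)+\frac1J\sum_i\delta_i+\frac{\Psi(p)}K+K^{-\beta/2}.$$

By part (i) and the conditions on $J$ and $\varepsilon$, we obtain $\mathbb EI(p(t))\lesssim K^{-\beta/2}$ for $t$ as in Theorem 3.2.

To pass to a fixed round $t'\ge K/\gamma^2$, let $t$ be uniform on the $T=\lceil K\gamma^{-29/15}\rceil$ rounds preceding $t'$. With identical channels, $2\Phi(q)/J$ equals $I(p)$ plus a term constant in time, up to an error of mean absolute value $O(\gamma)$. By (12),

$$\mathbb EI(x(t'))=\mathbb EI(p(t'))\le\mathbb EI(p(t))+O(\gamma+\eta\gamma T)=\mathbb EI(p(t))+O(\gamma^{1/15}).\tag{23}$$

This proves the upper bound. Note that (23) uses no geometry and has an absolute constant.

**Part (ii), lower bound.** Take $n=2K\le J$ and any assignment $x$. In each $V_i$, at least $K$ BSs share their channel with another member of $V_i$. By double counting, at least $J/(18\Lambda^2)$ BSs have a co-channel BS within distance $2\Lambda\sqrt{2K}$. Each of them receives interference $\gtrsim K^{-\beta/2}$. ∎

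### F. Proof of Corollary 4.2

Take $b=a$ and $w=1/(10K)$. Averaging over channels gives $\min_kL_{ik}\le w(1-1/K)$.

Consider an edge $ij$ and a channel $k$. If $p_{jk}\ge1-1/(2K)$, then $L_{ik}$ exceeds its minimum by at least $w/(2K)$. The total $p_i$-mass of such channels is thus at most $2KG_i/w$. The same holds with $i$ and $j$ exchanged. On every other channel,

$$p_{ik}p_{jk}\le4K^2\,\Gamma(p_i)_{kk}\,\Gamma(p_j)_{kk}.$$

The off-diagonal entries of both matrices are nonpositive, so their products are nonnegative. Hence

$$\langle p_i,p_j\rangle\le\frac{2K}w(G_i+G_j)+4K^2\,\mathrm{tr}\big(\Gamma(p_i)\Gamma(p_j)\big).$$

Summing over edges gives $I(p)\le4K^2G(p)+40K^3\Omega(p)$. The fraction of BSs in collision is at most $10K\,I(x)$. Theorem 3.2 and (23) complete the proof. ∎
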